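\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf A Pairing Proof of Asymptotic Normality for Doubly Robust
Individual-Level Effect Curves with Continuous Dosage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized dose finding requires an estimate of how each patient's outcome
responds to the dose. Wang and Wang (2023) obtain one by local linear regression
of a doubly robust pseudo-outcome, and their main result gives its convergence
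rate and normal limit without sample splitting. Existing proofs of such results
rely on limit theory for arrays of stochastic processes or on inequalities for
degenerate $U$-processes. In this paper, we give a short proof that uses neither.
We write the whole weighted sum of pseudo-outcomes as an average over pairs of
patients, so that a single application of the basic maximal inequality for i.i.d.\
averages controls both working models. The rest is moment calculations and
Lindeberg's theorem. We also correct a sign and a missing factor in the original
statement, and show by an example how its rate condition must be read.
\end{abstract}

\section{Introduction}

A treatment regime with continuous dosage maps a patient's characteristics to a
dose. The GoDoTree method of \citet{WW} learns such a regime by estimating an
effect curve for every patient and then fitting a decision tree to these curves.
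Its main theoretical result, Theorems 2.3 and 2.4 of that paper, concerns the
first step. If either the outcome model or the propensity model is correct, the
estimated curve has the usual error of a one-dimensional smoother plus the product
of the errors of the two models. When that product is small enough, the estimate
is asymptotically normal.

The result is difficult because one sample is used three times. It is used to fit
the working models, to average the fitted models over the covariates, and to
regress the resulting pseudo-outcomes on the dose. Every pseudo-outcome therefore
depends on every observation.

Earlier work handles this dependence in two ways. The first is that of
\citet{KMMS}, whose population-level theorem is the model for the result of Wang
and Wang and is the closest earlier work. They prove a stochastic equicontinuity
lemma for kernel-weighted empirical processes, using limit theory for triangular
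arrays of measure-like processes. They apply it to the pseudo-outcomes, which
contain the averaged working models, and they quote the classical theory for the
oracle smoother.

The second way is to isolate the double sums created by covariate averaging and to
treat them as additional remainders by $U$-process theory
(e.g.\ \citealp{WGC,Doss,TW}). These papers study other estimators and tests. The
inequalities for degenerate $U$-processes used in this approach ask for more than
a finite uniform entropy integral; see Section 3.2 of \citet{WGC}. One can also
remove the dependence by sample splitting (e.g.\ \citealp{CL,BS}), but this
changes the estimator.

Our proof keeps the double sum whole. The weighted sum of pseudo-outcomes is
exactly an average over pairs of patients, and each summand involves the working
models only through their values at two points. By the device of
\citet[Section 5]{Hoeffding}, an average over all distinct pairs is a mixture of
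averages over disjoint pairs, and disjoint pairs are i.i.d. The textbook maximal
inequality then applies directly under the assumed entropy condition. We need no
limit theorem for processes, no entropy bound for averaged models and no separate
analysis of a degenerate term. Hoeffding's device is well known, as is its use for
suprema \citep{CLV}. Our contribution is to observe that, applied to the entire
pseudo-outcome, it does all of the empirical process work in this theorem.

Section 2 describes the estimator and states the theorems. Section 3 compares them
with the original statement, and Section 4 discusses the scope of the argument.
Complete proofs are in the Appendix.

\section{Individualized Effect Curves With Continuous Dosage}

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,A,Y)$, with empirical measure
$\Pn$. The covariates $X$ have law $P$, the dose $A$ has compact support $\cA$,
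and $Y$ is the outcome. Write $\pi(t\mid x)$ and $w(t)$ for the conditional and
marginal densities of $A$, and $\mu(x,t)=\E(Y\mid X=x,A=t)$. Under consistency and
no unmeasured confounding, $\mu$ is the conditional counterfactual mean.

Fix a patient $i$, and let $k=K_i$ be the kernel that defines this patient's
neighborhood. As in \citet{WW}, $k$ is treated as a fixed function. The target is
\[
\theta(t)=\kappa^{-1}\E\{k(X)\mu(X,t)\},\qquad \kappa=\E k(X)>0,
\]
at an interior point $a$ of $\cA$. For a smoothing kernel $K$ and a bandwidth
$b=b_n$, put
\[
\gamma(t)=\Big(1,\frac{t-a}{b}\Big)^T,\qquad
g(t)=\frac1b K\Big(\frac{t-a}{b}\Big)\gamma(t),\qquad
\nu=\int u^2K(u)\,du .
\]
Algorithm 1 gives the estimator. Inside $\E$ and $\Pn$, functions of the dose
written without an argument are evaluated at $A$.

\begin{algorithm}
\caption{The effect curve estimator of \citet{WW}}
\begin{algorithmic}[1]
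\State Compute working models $\hat\pi$ and $\hat\mu$ from the full sample.
\State With $\hat w(t)=\Pn\hat\pi(t\mid X)$, $\hat m(t)=\Pn\{k(X)\hat\mu(X,t)\}$
and $\hat\kappa=\Pn k(X)$, form
\[
\hat\xi(Z)=\hat\kappa^{-1}\Big\{k(X)\frac{Y-\hat\mu(X,A)}{\hat\pi(A\mid X)}\,
\hat w(A)+\hat m(A)\Big\}.
\]
\State With $\hat D=\Pn(g\gamma^T)$, return the first coordinate $\hat\theta_b(a)$
of $\hat\beta=\hat D^{-1}\Pn(g\hat\xi)$.
\end{algorithmic}
\end{algorithm}

\subsection{Working Models and Regularity Conditions}

Let $\pi^*$ and $\mu^*$ be fixed functions with $\sup|\hat\pi-\pi^*|=o_p(1)$ and
$\sup|\hat\mu-\mu^*|=o_p(1)$. Define $w^*$, $m^*$ and $\xi^*$ as in Step 2 of
Algorithm 1, with $(\pi^*,\mu^*,P)$ in place of $(\hat\pi,\hat\mu,\Pn)$. For a
function $f$ of $(x,t)$, let $\|f\|_t^2=\int f(x,t)^2\,dP(x)$. Conditions (a)--(e)
below are those of Wang and Wang, and (f) is their rate condition.

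\begin{itemize}
\item[(a)] At least one of $\pi^*=\pi$ and $\mu^*=\mu$ holds.
\item[(b)] $b\to0$ and $nb^3\to\infty$.
\item[(c)] The kernel $K$ is a probability density, continuous and symmetric.
\item[(d)] $\theta$ has two continuous derivatives, and $w(t)$ and the conditional
density of $\xi^*$ given $A=t$ are continuous in $t\in\cA$.
\item[(e)] $\hat\pi,\pi^*\in\cF_\pi$ and $\hat\mu,\mu^*\in\cF_\mu$. Both classes
are uniformly bounded with finite uniform entropy integrals, and the members of
$\cF_\pi$ are uniformly bounded away from zero.
\item[(f)] $\sup_t\|\hat\mu-\mu\|_t\,\|\hat\pi-\pi\|_t=O_p(r_n)$, where the
supremum is over $t\in\cA$ with $g(t)\ne0$.
\end{itemize}

The uniform entropy integral of a bounded class $\cH$ is
$\int_0^1\sup_Q\sqrt{\log N(\epsilon,\cH,L_2(Q))}\,d\epsilon$, where $N$ is the
covering number and $Q$ ranges over finitely supported probability measures. As is
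customary, suprema over function classes are assumed measurable.

Wang and Wang also invoke regularity assumptions from an appendix that is not part
of the version available to us. We make ours explicit:

\begin{itemize}
\item[(R)] $k$ and $K$ are bounded, $\int|u|^3K(u)\,du<\infty$, $w(a)>0$, and
$\sup_t\E(Y^2\mid A=t)<\infty$. For the normal limit only,
$\sigma^2(t)=\E[\{\xi^*-\theta(t)\}^2\mid A=t]$ is continuous at $a$.
\end{itemize}

Conditions of this kind are already used for local linear regression with an
observed response \citep{Fan}. They allow unbounded outcomes, the compactly
supported kernels of \citet{KMMS}, and the Gaussian kernel. Continuity of
$\sigma^2$ follows from (d) if $\sup_t\E(|Y|^{2+c}\mid A=t)<\infty$ for some
$c>0$. Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes a constant
that does not depend on $n$ and may change from line to line.

\subsection{Pairwise Form of the Doubly Robust Pseudo-Outcome}

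Write $\eta=(p,q)$ for a member of $\cF=\cF_\pi\times\cF_\mu$, and put
$\hat\eta=(\hat\pi,\hat\mu)$ and $\eta^*=(\pi^*,\mu^*)$. Given one patient's data
$z=(x,t,y)$ and a second patient's covariates $x'$, define
\[
H_\eta(z,x')=k(x)\{y-q(x,t)\}\frac{p(t\mid x')}{p(t\mid x)}+k(x')q(x',t).
\]
Let $X'\sim P$ be independent of $Z$. Directly from the definitions,
\begin{equation}\label{pair}
\hat\kappa\,\hat\xi(z)=\frac1n\sum_{l=1}^nH_{\hat\eta}(z,X_l),
\qquad
\kappa\,\xi^*(z)=\E H_{\eta^*}(z,X').
\end{equation}
Thus $\hat w$ and $\hat m$ need no analysis of their own. In this form, the
second-order remainder calculation of \citet{KMMS} reduces to exchanging $x$ and
$x'$.

\begin{theorem}[Double Robustness]\label{dr}
Assume (e) and (R). For $\eta=(p,q)\in\cF$, let
\[
\rho_\eta(t)=w(t)\big[\E\{H_\eta(Z,X')\mid A=t\}-\kappa\theta(t)\big].
\]
Then $|\rho_\eta(t)|\le C\|q-\mu\|_t\|p-\pi\|_t$, uniformly in $\eta$ and $t$. In
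particular, (a) implies $\rho_{\eta^*}=0$, and $\E(\xi^*\mid A=t)=\theta(t)$
wherever $w(t)>0$.
\end{theorem}

The next theorem is the central step. It says that using the same data three times
costs nothing to first order, apart from $\rho_{\hat\eta}$.

\begin{theorem}[Oracle Expansion]\label{oracle}
Under (a)--(e) and (R),
\[
\Pn\{g(\hat\xi-\xi^*)\}
=\hat\kappa^{-1}\int_{\cA} g(t)\rho_{\hat\eta}(t)\,dt+o_p\{(nb)^{-1/2}\}.
\]
\end{theorem}

\subsection{Convergence Rate and Asymptotic Normality}

What remains is local linear regression of the i.i.d.\ responses $\xi^*(Z_j)$ on
the doses. This gives Theorems 2.3 and 2.4 of \citet{WW}.

\begin{theorem}[Convergence Rate and Asymptotic Normality]\label{main}
Under (a)--(f) and (R),
\[
\hat\theta_b(a)-\theta(a)=O_p\Big(\frac1{\sqrt{nb}}+b^2+r_n\Big).
\]
If also $r_n=o_p(1/\sqrt{nb})$, then
\[
\sqrt{nb}\,\{\hat\theta_b(a)-\theta(a)-\bias(a)\}
\overset{d}{\to}N\Big(0,\frac{\sigma^2(a)\int K^2(u)\,du}{w(a)}\Big),
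\]
where $\bias(a)=\tfrac12\theta''(a)\nu b^2+o(b^2)$ is nonrandom and
\begin{equation}\label{variance}
\begin{aligned}
\sigma^2(a)={}&\kappa^{-2}\,\E\left[k(X)^2\,
\frac{\operatorname{var}(Y\mid X,A=a)+\{\mu(X,a)-\mu^*(X,a)\}^2}
{\{\pi^*(a\mid X)/w^*(a)\}^2}\,\frac{\pi(a\mid X)}{w(a)}\right]\\
&-\{\theta(a)-\kappa^{-1}m^*(a)\}^2 .
\end{aligned}
\end{equation}
\end{theorem}

The theorem covers every bandwidth in (b); we do not require $nb^5=O(1)$. Either
working model may be misspecified, and a misspecified model may approach its limit
arbitrarily slowly.

\section{Comparison With the Original Statement}

Besides spelling out (R), Theorem \ref{main} differs from the printed statement in
three places. In each of them the literal version is false.

\paragraph{Sign of the bias}
The original adds $\bias(a)$ where we subtract it. The two limits are incompatible
when $b=n^{-1/5}$ and $\theta''(a)\neq0$. The same misprint occurs in the arXiv
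version of \citet{KMMS}, and \citet{TW} quote that result with the minus sign.

\paragraph{Variance formula}
The original gives two expressions for $\sigma^2(a)$. The first is the definition
in (R). The second omits the factor $k(X)^2$ in \eqref{variance}. This factor is
needed, since multiplying $k$ by a constant changes $\kappa$ but not $\xi^*$.

\paragraph{Rate condition}
The original writes
$\{\mu(X,t)-\hat\mu(X,t)\}\{\pi(t\mid X)-\hat\pi(t\mid X)\}=O_p(r_n)$ without
naming a norm, and then explains $r_n$ by multiplying the rates of the two models.
Condition (f) formalizes this. It holds if $r_n$ is the product of the two uniform
rates, or of the two local $L_2$ rates of \citet{KMMS}.

It would not be enough to bound the product of the two errors at the same covariate
value. Let $X\sim\text{Bernoulli}(1/2)$, $A\sim\text{Uniform}[0,1]$ and
$Y\sim N(0,1)$ be independent. Take $k=1$, $a=3/4$, $b=n^{-1/5}$ and
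\[
\hat\mu(x,t)=x/\log n,\qquad \hat\pi(t\mid x)=1+(1-x)(t-1/2).
\]
Conditions (a)--(e) and (R) hold with $\mu^*=\mu=0$, and
$(\hat\mu-\mu)(\hat\pi-\pi)$ vanishes identically. However, \eqref{rho} in the
Appendix gives $\rho_{\hat\eta}(t)=-(t-1/2)/(4\log n)$. By \eqref{expansion},
which does not use (f), $(\log n)\{\hat\theta_b(a)-\theta(a)\}\to-1/16$ in
probability. The error is therefore not $O_p(n^{-2/5})$.

\section{Discussion}

Passing to disjoint pairs is a crude step. It halves the sample size and ignores
the faster convergence of the degenerate part of a double sum. Neither loss matters
here, because the resulting bound already has the order $(nb)^{-1/2}$, and
convergence of the working models makes its constant tend to zero. We do not claim
that pairing replaces $U$-process methods where finer bounds are required, as in
the global test of \citet{Doss}.

The proof of Theorem \ref{oracle} uses the weight $g$ only through $\E|g|=O(1)$
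and $\E|g|^2=O(1/b)$. It therefore applies unchanged to other weights with these
bounds, such as local polynomial weights of higher degree with a bounded, compactly
supported kernel. Like the original theorem, ours concerns a fixed neighborhood
kernel and a nonrandom bandwidth. It does not cover their data-driven selection or
the subsequent tree search.

\appendix
\section{Appendix: Proofs}

The only empirical process result we use is the basic maximal inequality
\citep[Theorem 2.14.1]{VW}. If $V_1,\dots,V_s$ are i.i.d.\ and $\cH$ is a
measurable class of functions with envelope $F$, then
\begin{equation}\label{maximal}
\begin{aligned}
&\E\sup_{f\in\cH}\Big|\frac1s\sum_{r=1}^sf(V_r)-\E f(V_1)\Big|\\
&\qquad\le C\sqrt{\frac{\E F(V_1)^2}{s}}\;
\sup_Q\int_0^1\sqrt{1+\log N(\epsilon\|F\|_Q,\cH,L_2(Q))}\,d\epsilon .
\end{aligned}
\end{equation}
Here $C$ is universal, $\|\cdot\|_Q$ is the $L_2(Q)$ norm, and $Q$ ranges over
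finitely supported probability measures with $\|F\|_Q>0$.

\subsection{Proof of Theorem \ref{dr}}

Fix $t$ with $w(t)>0$ and omit it from the notation. Given $A=t$, the pair
$(X,X')$ has density $\pi(x)/w$ with respect to $P\otimes P$. Exchanging $x$ and
$x'$ in the second term of $H_\eta$ gives
\[
w\,\E(H_\eta\mid A=t)=\iint k(x)\Big[(\mu-q)(x)\frac{p(x')}{p(x)}\pi(x)
+q(x)\pi(x')\Big]dP(x)\,dP(x').
\]
Subtract $w\kappa\theta=\iint k(x)\mu(x)\pi(x')\,dP(x)\,dP(x')$ to obtain
\begin{equation}\label{rho}
\rho_\eta=\iint k(x)(\mu-q)(x)\Big\{\frac{p(x')}{p(x)}\pi(x)-\pi(x')\Big\}
dP(x)\,dP(x').
\end{equation}
The expression in braces does not change when $\pi$ is replaced by $\pi-p$. Since
$k$ and $p(x')/p(x)$ are bounded, the Cauchy--Schwarz inequality gives the stated
bound. The last assertion follows from \eqref{pair}. \done

\subsection{Proof of Theorem \ref{oracle}}

We argue one coordinate at a time, so in this proof $g$ is scalar. For
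$z=(x,t,y)$ and $z'=(x',t',y')$, put $h_\eta(z,z')=g(t)H_\eta(z,x')$ and
$L(z)=C|g(t)|(1+|y|)$. Because $k$, $q$, $p$ and $1/p$ are uniformly bounded, we
can choose $C$ so that, for all $\eta,\tilde\eta\in\cF$, we have
$|h_\eta(z,z')|\le L(z)$ and
\begin{equation}\label{lipschitz}
|h_\eta-h_{\tilde\eta}|^2(z,z')\le L(z)^2\,
\frac{|\eta-\tilde\eta|^2(x,t)+|\eta-\tilde\eta|^2(x',t)}{2}.
\end{equation}
The density $w$ is bounded by (d). Hence (R) and the substitution $t=a+bu$ give
$\E L=O(1)$ and $\E L^2=O(1/b)$. Define
\[
U(\eta)=\frac1{n(n-1)}\sum_{j\ne l}h_\eta(Z_j,Z_l).
\]

\paragraph{Reduction to pairs}
By \eqref{pair}, $\hat\kappa\Pn(g\hat\xi)=n^{-2}\sum_{j,l}h_{\hat\eta}(Z_j,Z_l)$,
which differs from $U(\hat\eta)$ by at most $2\Pn L/n$. Given $Z_j$, the variables
$h_{\eta^*}(Z_j,Z_l)$, $l\neq j$, are i.i.d., are bounded by $L(Z_j)$, and have
mean $\kappa g(A_j)\xi^*(Z_j)$. Thus
$\E|U(\eta^*)-\kappa\Pn(g\xi^*)|\le\E L/\sqrt{n-1}$. Finally,
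$\hat\kappa-\kappa=O_p(n^{-1/2})$ and $\Pn(g\xi^*)=O_p(1)$. Together these give
\begin{equation}\label{reduction}
\hat\kappa\,\Pn\{g(\hat\xi-\xi^*)\}=U(\hat\eta)-U(\eta^*)+O_p(n^{-1/2}).
\end{equation}

\paragraph{Passage to disjoint pairs}
Let $f_\eta=h_\eta-h_{\eta^*}$. Theorem \ref{dr} shows that
$\E f_\eta(Z_1,Z_2)=\int g\rho_\eta$. Put $s=\lfloor n/2\rfloor$. Averaging over
all permutations $\tau$ of $\{1,\dots,n\}$ gives every ordered pair the same
weight, so
\begin{equation}\label{hoeffding}
\begin{aligned}
\Delta(\eta)&:=U(\eta)-U(\eta^*)-\int g\rho_\eta\\
&\phantom{:}=\frac1{n!}\sum_\tau\Big\{\frac1s\sum_{r=1}^s
f_\eta(Z_{\tau(2r-1)},Z_{\tau(2r)})-\E f_\eta(Z_1,Z_2)\Big\}.
\end{aligned}
\end{equation}
For each $\tau$, the $s$ pairs are i.i.d. For $\delta\in(0,1)$, let
$\cF_\delta=\{\eta\in\cF:\sup|\eta-\eta^*|\le\delta\}$. By \eqref{hoeffding} and
the triangle inequality, $\E\sup_{\cF_\delta}|\Delta|$ is at most the right side
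of \eqref{maximal} for $\cH=\{f_\eta:\eta\in\cF_\delta\}$. By \eqref{lipschitz},
this class has envelope $F(z,z')=\delta L(z)$.

To cover $\cH$ we use the usual change of measure. Given $Q$, draw $(z,z')$ with
probability proportional to $L(z)^2\,dQ$, and let $\tilde Q$ be the law of a point
chosen from $(x,t)$ and $(x',t)$ by a fair coin. Then \eqref{lipschitz} yields
$\|f_\eta-f_{\tilde\eta}\|_Q\le\|L\|_Q\|\eta-\tilde\eta\|_{\tilde Q}$. Cover each
of $\cF_\pi$ and $\cF_\mu$ by $L_2(\tilde Q)$-balls of radius $\epsilon\delta/3$.
A product of two such balls has diameter less than $\epsilon\delta$. Therefore
$N(\epsilon\|F\|_Q,\cH,L_2(Q))\le M(\epsilon\delta)$, where
\[
M(v)=\sup_{Q'}N(v/3,\cF_\pi,L_2(Q'))\,N(v/3,\cF_\mu,L_2(Q')).
\]
Since $\E F^2\le C\delta^2/b$, inequality \eqref{maximal} gives
\[
\sqrt{nb}\;\E\sup_{\eta\in\cF_\delta}|\Delta(\eta)|\le CJ(\delta),\qquad
J(\delta)=\int_0^\delta\sqrt{1+\log M(v)}\,dv,
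\]
with $C$ free of $n$ and $\delta$. For any $c>0$, Markov's inequality yields
\[
\Pr\{\sqrt{nb}\,|\Delta(\hat\eta)|>c\}
\le\Pr(\hat\eta\notin\cF_\delta)+CJ(\delta)/c .
\]
The first term vanishes as $n\to\infty$. The second then vanishes as $\delta\to0$,
because $J(1)<\infty$ by (e). Hence $\Delta(\hat\eta)=o_p\{(nb)^{-1/2}\}$. Insert
this in \eqref{reduction}, and use $b\to0$ and $\hat\kappa\to_p\kappa>0$. \done

\subsection{Proof of Theorem \ref{main}}

This part is classical smoothing theory, included to keep the proof
self-contained. We center at the population local linear fit, which is the smoothed
parameter discussed by \citet{KMMS}. Write $G(u)=(1,u)^TK(u)$. Integrals
containing $w(a+bu)$ run over $\{u:a+bu\in\cA\}$.

\paragraph{Design and bias}
By dominated convergence and the symmetry of $K$,
\[
D:=\E\hat D=\int G(u)(1,u)\,w(a+bu)\,du\to D_0:=w(a)\operatorname{diag}(1,\nu).
\]
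Since $|\gamma|\le C/b$ on $\cA$ and $\E|g|^2=O(1/b)$, each entry of $\hat D$ has
variance $O\{1/(nb^3)\}$. Thus $\hat D\to_pD_0$, which is invertible.

Let $\beta=D^{-1}\E(g\theta)$ and $\lambda(t)=\gamma(t)^T\beta$, so that
$\E\{g(\theta-\lambda)\}=0$. The Taylor remainder
$R(t)=\theta(t)-\theta(a)-\theta'(a)(t-a)$ satisfies $|R(t)|\le C(t-a)^2$ on
$\cA$, and $\int u^2|G(u)|\,du<\infty$. Dominated convergence again gives
\[
\beta-\begin{pmatrix}\theta(a)\\ b\theta'(a)\end{pmatrix}
=D^{-1}\int G(u)R(a+bu)w(a+bu)\,du
=\begin{pmatrix}\tfrac12\theta''(a)\nu b^2\\0\end{pmatrix}+o(b^2).
\]
So $\bias(a):=\beta_1-\theta(a)$ has the stated form, and $\lambda$ converges
uniformly on $\cA$ to the tangent line of $\theta$ at $a$.

\paragraph{Rate}
Put $\varepsilon=\xi^*(Z)-\lambda(A)$ and $T=\Pn(g\varepsilon)$. Since
$\hat\beta-\beta=\hat D^{-1}\Pn\{g(\hat\xi-\lambda)\}$, Theorem \ref{oracle} gives
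\begin{equation}\label{expansion}
\hat\beta-\beta=\hat D^{-1}\Big(T+\hat\kappa^{-1}\int g\rho_{\hat\eta}\Big)
+o_p\{(nb)^{-1/2}\}.
\end{equation}
By Theorem \ref{dr}, $\E T=\E\{g(\theta-\lambda)\}=0$. Also
$|\varepsilon|\le C(1+|Y|)$, so $\E|T|^2=O\{1/(nb)\}$. Theorem \ref{dr}, (f) and
$\int|g|\le\int|G|$ show that the integral in \eqref{expansion} is $O_p(r_n)$. The
first coordinate of \eqref{expansion} is therefore
\begin{equation}\label{linear}
\hat\theta_b(a)-\theta(a)-\bias(a)=T_1/w(a)+O_p(r_n)+o_p\{(nb)^{-1/2}\},
\end{equation}
which proves the rate.

\paragraph{Normal limit}
The variable $\sqrt{nb}\,T_1$ is a sum of $n$ independent copies of
$W=(nb)^{-1/2}K\{(A-a)/b\}\varepsilon$, which has mean zero. For $c\ge0$,
\[
n\E\big[W^21\{|W|\ge c\}\big]=\int K^2(u)\,
\E\big[\varepsilon^21\{K(u)|\varepsilon|\ge c\sqrt{nb}\}\mid A=a+bu\big]
\,w(a+bu)\,du .
\]
The integrand is at most $CK^2(u)$. Fix $u$, and note that
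$\lambda(a+bu)\to\theta(a)$. By (d) and Scheff\'e's lemma, the law of
$\varepsilon$ given $A=a+bu$ converges weakly to that of $\xi^*-\theta(a)$ given
$A=a$. Its second moment, $\sigma^2(a+bu)+(\theta-\lambda)^2(a+bu)$, converges to
$\sigma^2(a)$, the second moment of the limit. These two facts make
$\varepsilon^2$ uniformly integrable along this sequence of laws. The inner
expectation thus tends to $\sigma^2(a)$ if $c=0$, and to $0$ if $c>0$. By dominated
convergence and Lindeberg's theorem,
$\sqrt{nb}\,T_1\to_dN\{0,\sigma^2(a)w(a)\int K^2\}$. The stated limit follows from
\eqref{linear}.

\paragraph{Variance}
Given $A=a$, the variable
\[
\xi^*-\kappa^{-1}m^*(a)=\kappa^{-1}k(X)\{Y-\mu^*(X,a)\}\,w^*(a)/\pi^*(a\mid X)
\]
has variance $\sigma^2(a)$ and mean $\theta(a)-\kappa^{-1}m^*(a)$. Its second
moment is the first term of \eqref{variance}, because $X$ has conditional density
$\pi(a\mid x)/w(a)$ with respect to $P$. This proves \eqref{variance}. \done

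\begin{thebibliography}{99}

\bibitem[Bargagli-Stoffi et al.(2026)]{BS}
Bargagli-Stoffi, F.~J., Pham, D., Kennedy, E.~H., Shin, H., Greifer, N., Josey,
K.~P., and Nethery, R.~C. (2026). Interpretable discovery of heterogeneous causal
dose-response curves. arXiv:2611.30838.

\bibitem[Cl\'emen\c{c}on et al.(2008)]{CLV}
Cl\'emen\c{c}on, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical
minimization of $U$-statistics. {\em Annals of Statistics}, 36:844--874.

\bibitem[Colangelo and Lee(2020)]{CL}
Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning
nonparametric inference with continuous treatments. arXiv:2004.03036.

\bibitem[Doss et al.(2022)]{Doss}
Doss, C.~R., Weng, G., Wang, L., Moscovice, I., and Chantarat, T. (2022). A
nonparametric doubly robust test for a continuous treatment effect.
arXiv:2202.03369.

\bibitem[Fan(1992)]{Fan}
Fan, J. (1992). Design-adaptive nonparametric regression. {\em Journal of the
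American Statistical Association}, 87:998--1004.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\em Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kennedy et al.(2017)]{KMMS}
Kennedy, E.~H., Ma, Z., McHugh, M.~D., and Small, D.~S. (2017). Non-parametric
methods for doubly robust estimation of continuous treatment effects. {\em Journal
of the Royal Statistical Society, Series B}, 79:1229--1245. arXiv:1507.00747.

\bibitem[Takatsu and Westling(2022)]{TW}
Takatsu, K. and Westling, T. (2022). Debiased inference for a covariate-adjusted
regression function. arXiv:2210.06448.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and
Empirical Processes}. Springer, New York.

\bibitem[Wang and Wang(2023)]{WW}
Wang, C. and Wang, L. (2023). Non-greedy tree-based learning for estimating global
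optimal dynamic treatment decision rules with continuous treatment dosage.
arXiv:2302.02015.

\bibitem[Westling et al.(2020)]{WGC}
Westling, T., Gilbert, P., and Carone, M. (2020). Causal isotonic regression.
{\em Journal of the Royal Statistical Society, Series B}, 82:719--747.
arXiv:1810.03269.

\end{thebibliography}
\end{document}
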